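\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\site}{\mathsf p}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}
\title{The Low Temperature Entropy of the L\'evy Spin Glass Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
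\maketitle

\begin{abstract}
We consider the L\'evy spin glass, the fully connected Ising model with symmetric couplings of tail exponent $0<\alpha<2$, in zero external field. We prove that in the infinite volume limit and at small temperature $T$, the entropy per spin is bounded above and below by constant multiples of $T^\alpha$ when $1<\alpha<2$, of $T/\ln(1/T)$ when $\alpha=1$, and of $T$ when $0<\alpha<1$. The specific heat, averaged over a window of temperatures, has the same order, and the fraction of spins whose local field is smaller than $T$ has at most this order. Thus a pseudogap opens for $\alpha\ge1$, and the linear law fails by exactly one logarithm at the exponent $\alpha=1$ of the RKKY interaction. The proof starts from the M\'ezard--Parisi formula for diluted models and assumes nothing about the pattern of replica symmetry breaking.
\end{abstract}

\tableofcontents

\section{Introduction}

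The low temperature specific heat of dilute magnetic alloys is one of the oldest subjects in the theory of spin glasses. Marshall \cite{Marshall} and Klein and Brout \cite{KB,Klein} argued that it is linear in the temperature, because the random internal fields should have a positive density at zero. It was later understood that long range interactions can deplete this density. The resulting pseudogap was predicted by Efros and Shklovskii \cite{ES} for Coulomb glasses, and by Thouless, Anderson and Palmer \cite{TAP} for the Sherrington--Kirkpatrick (SK) model; see also \cite{PP}. For dipolar interactions the predicted depletion is only logarithmic \cite{BSE}. These arguments bound the density of soft spins from above. The principle of \emph{marginal stability} asserts that the bound is attained \cite{MW}.

The L\'evy spin glass of Cizeau and Bouchaud \cite{CB} is the mean-field model in which this question can be asked for a broad distribution of couplings. Each spin has about $x^{-\alpha}$ couplings of size larger than $x$. The RKKY interaction between impurities placed at random in three dimensions has this property with $\alpha=1$. The replica symmetric solution gives no information at low temperature, since its entropy is negative there \cite{CB,JEM}.

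On the mathematical side, Jagannath and Lopatto \cite{JL} proved that the free energy converges for $1<\alpha<2$. Chen, Kim and Sen \cite{CKS} solved the model at high temperature, obtained a variational formula for $1<\alpha<2$, and showed in that range that the squared overlap tends to one as $T\to0$. For $\alpha\le1$ they found that the leading order of the log-partition function is superextensive and proportional to $1/T$, so that it does not see the entropy. Recently Panchenko \cite{Pan} and OpenAI \cite{OAI} proved the M\'ezard--Parisi formula \cite{MP} for diluted models. That formula is an infimum over laws on trees of unbounded depth, and it does not describe the minimizers. For the SK model, the structure of the minimizer has been determined through the Parisi PDE \cite{Lop,HBC}, a tool that heavy-tailed models lack. To our knowledge, the order of the low temperature entropy of the L\'evy model was not known for any $\alpha$.

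In this paper we determine it for every $0<\alpha<2$. The answer agrees with the count of \cite{ES,PP,MW}. If a fraction $q$ of the spins have fields below $T$, then each of them is coupled with strength above $T$ to about $qT^{-\alpha}$ others, and stability requires this number to be bounded. When $\alpha=1$, all scales between $T$ and $1$ contribute equally, which costs a logarithm. Our upper bound makes this count rigorous. Our lower bound shows that it is saturated.

The proof has two main ingredients. The first is a stability inequality of de Almeida--Thouless type \cite{AT}, which holds at every level of a nearly optimal M\'ezard--Parisi hierarchy. The second is that, in zero field, the functionals which measure the softness of a spin are positive definite functions of its neighborhood. They are therefore log-convex in the intensity of the neighbors, and this allows us to pass from soft clusters to single soft spins. The underlying concavity of the cavity functional is a diluted counterpart of the convexity property that Chen, Issa and Mourrat \cite{CIM} found for Gaussian models with centered Ising spins. The truncation to a diluted model follows \cite{JEM,CKS}.

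\section{Main Results and Open Problems}

Let $0<\alpha<2$, and let $X$ be a symmetric random variable such that $x^\alpha\p(|X|>x)$ is slowly varying at infinity. Set $a_N=\inf\{x:N\p(|X|>x)\le1\}$, and let $(J_{ij})_{i<j\le N}$ be independent copies of $X/a_N$, with $J_{ji}=J_{ij}$. For $\sigma\in\{-1,1\}^N$ and $T>0$, put
\[
H_N(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad Z_N(T)=\sum_\sigma e^{H_N(\sigma)/T},\qquad G_N(\sigma)=\frac{e^{H_N(\sigma)/T}}{Z_N(T)}.
\]
We write $\la\cdot\ra$ for the average under $G_N$. The entropy and the specific heat per spin are
\[
s_N(T)=-\frac1N\e\sum_\sigma G_N(\sigma)\ln G_N(\sigma),\qquad c_N(T)=Ts_N'(T)\ge0.
\]

\subsection{Low Temperature Behavior}

Define
\[
\theta_\alpha(T)=\begin{cases}T^\alpha,&1<\alpha<2,\\ T/\ln(1/T),&\alpha=1,\\ T,&0<\alpha<1.\end{cases}
\]

\begin{theorem}\label{main}
For every $0<\alpha<2$ there are $c,C,T_0>0$, depending only on $\alpha$, such that for all $0<T\le T_0$,
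\[
c\,\theta_\alpha(T)\le\liminf_{N\to\infty}s_N(T)\le\limsup_{N\to\infty}s_N(T)\le C\,\theta_\alpha(T).
\]
\end{theorem}

The theorem concerns the original model, with no perturbation of the Hamiltonian. To state its consequences, let $h_i=\sum_{j\ne i}J_{ij}\sigma_j$ be the local field at $i$.

\begin{corollary}\label{cor}
There are $K,c,C,T_0>0$, depending only on $\alpha$, such that for $0<T\le T_0$ all limit points, as $N\to\infty$, of
\[
\int_{T/K}^Tc_N(T')\frac{dT'}{T'}\qquad\text{and}\qquad\frac1{NT}\e\Bigl(\max_\sigma H_N(\sigma)-\la H_N\ra\Bigr)
\]
lie in $[c\theta_\alpha(T),C\theta_\alpha(T)]$. Moreover,
\begin{equation}\label{gap}
\limsup_{N\to\infty}\e\la\1_{\{|h_1|\le T\}}\ra\le C\theta_\alpha(T).
\end{equation}
\end{corollary}

For $\alpha\ge1$ the right side of \eqref{gap} is $o(T)$. Hence the premise of the linear law fails in the L\'evy model for these exponents, and the entropy is of order $T$ if and only if $\alpha<1$.

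\subsection{Open Problems}

\begin{enumerate}
\item We do not identify any constant. Does $\lim_Ns_N(T)/\theta_\alpha(T)$ converge as $T\to0$?
\item We prove \eqref{gap} only as an upper bound. The reverse inequality, and its analogue for the ground state, remain open.
\item Our positivity arguments use the absence of an external field. We expect the same orders in any fixed field.
\end{enumerate}

\subsection{Structure of the Paper}

Section \ref{s3} reduces the results to a uniform estimate for diluted models. Section \ref{s4} sets up the M\'ezard--Parisi functional and proves its positivity properties. The stability inequality is proved in Section \ref{s5}, the upper bound in Section \ref{s6}, and the lower bound in Section \ref{s7}. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line.

\section{Reduction to a Diluted Model}\label{s3}

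For $0<\eps<M$, let $\nu(dJ)=\alpha J^{-1-\alpha}\1_{(\eps,M]}(J)dJ$, and denote its mass by $|\nu|$. Consider the Viana--Bray model with a Poisson$(N|\nu|/2)$ number of edges. Each edge has uniform endpoints and a coupling with a fair sign and absolute value of law $\nu/|\nu|$. Let $F_\nu(T)=\lim_NN^{-1}\e\,T\ln Z_N^\nu(T)$, which exists by Theorem \ref{MPF} below and is nondecreasing in $T$. Most of the paper is devoted to the following estimate.

\begin{proposition}\label{key}
If $T\le T_0(\alpha)$, and if $\eps$ is small and $M$ is large enough depending on $T$, then
\[
F_\nu(2T)-F_\nu(T)\le CT\theta_\alpha(T),\qquad F_\nu(T)-F_\nu(T/2)\ge cT\theta_\alpha(T).
\]
\end{proposition}

\begin{lemma}\label{trunc}
For $0<T_1<T_2$,
\[
\lim_{\eps\downarrow0}\limsup_{M\to\infty}\limsup_{N\to\infty}\Bigl|\int_{T_1}^{T_2}s_N(T)dT-F_\nu(T_2)+F_\nu(T_1)\Bigr|=0.
\]
\end{lemma}
\begin{proof}
The integral equals $N^{-1}\e\Theta$, where $\Theta=T_2\ln Z_N(T_2)-T_1\ln Z_N(T_1)$. For any couplings, $0\le\Theta\le NT_2\ln2$.

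First delete the couplings with $|J_{ij}|\le\eps$. By Jensen's inequality in their signs, this lowers the sign average of $T\ln Z_N$ by an amount between $0$ and $(2T)^{-1}\sum J_{ij}^2\1_{\{|J_{ij}|\le\eps\}}$. By Karamata's theorem, the mean of this bound is at most $CN\eps^{2-\alpha}/T$ for large $N$.

Next, $N\p(|J_{12}|>x)\to x^{-\alpha}$, so the edges with $|J_{ij}|>2^{1/\alpha}$ form an Erd\H os--R\'enyi graph with mean degree tending to $1/2$. Let $D$ be the union of its components that contain a coupling larger than $M$. By subcriticality, for large $N$ we have $\e|D|\le CNM^{-\alpha}$, and these components are all trees except with probability $CM^{-\alpha}$. Let $B$ be the total weight of the edges with $\eps<|J_{ij}|\le2^{1/\alpha}$ that meet $D$. Then $\e B\le C_\eps\e|D|$. All edges of a forest can be satisfied. Hence $T\ln Z_N$ equals the same quantity for the system on $D^c$, plus the weight of the forest, plus $O(T|D|+B)$. This is true both before and after the couplings larger than $M$ are deleted. The weight of the forest cancels in $\Theta$, so the deletion changes $N^{-1}\e\Theta$ by $O(M^{-\alpha})$, for fixed $\eps$.

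The remaining couplings are bounded, and they can be coupled with those of the Viana--Bray model so that the expected $\ell^1$ distance is $o(N)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} and Corollary \ref{cor}]
Since $s_N$ is nondecreasing,
\[
\frac2T\int_{T/2}^Ts_N\le s_N(T)\le\frac1T\int_T^{2T}s_N,
\]
and the theorem follows from Proposition \ref{key} and Lemma \ref{trunc}. For $K$ large, the theorem shows that $s_N(T)-s_N(T/K)$ has the order $\theta_\alpha(T)$. This difference is the first quantity in the corollary. The second equals $s_N(T)-T^{-1}\int_0^Ts_N$, which lies between $K^{-1}(s_N(T)-s_N(T/K))$ and $s_N(T)$. Finally, the entropy is at least the sum of the conditional entropies of each spin given all the others, so
\begin{equation}\label{erasure}
s_N(T)\ge\ln2\cdot\e\la\sech^2(h_1/T)\ra.
\end{equation}
This gives \eqref{gap}.
\end{proof}

We will also need the bound
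\begin{equation}\label{base}
F_\nu(1/2)-F_\nu(1/4)\ge c,
\end{equation}
uniformly in $\eps$ and $M$. Inequality \eqref{erasure} holds in the Viana--Bray model too. If $\la\cdot\ra'$ refers to the system without the first spin, then $\la\sech(4h_1)\ra=1/\la\cosh(4h_1)\ra'$ at $T=1/4$. By Jensen's inequality in the signs of the couplings at that spin, the mean of this quantity is at least $\exp(-\int(1-\sech4J)\nu(dJ))\ge c$. Thus the entropy per spin is at least $c$ for $T\ge1/4$, which proves \eqref{base}.

\section{The M\'ezard--Parisi Functional}\label{s4}

From now on $\nu$ and $\beta=1/T$ are fixed.

\subsection{Hierarchies}

A \emph{hierarchy} consists of finitely many random elements of standard Borel spaces, each revealed at a deterministic \emph{level} in $[0,\beta]$. Let $\cF_y$ be generated by those with level at most $y$, and write $\e_y$, $\p_y$ and $\Var_y$ for conditioning on $\cF_y$. If the levels are $0=y_0<\dots<y_r$, define for a random variable $V$
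\[
[V]_y=V\quad(y\ge y_r),\qquad [V]_y=\frac1{y_l}\ln\e_{y_{l-1}}e^{y_l[V]_{y_l}}\quad(y_{l-1}\le y<y_l).
\]
Adding a level at which nothing is revealed has no effect. Independent hierarchies are combined level by level. Apart from logarithms of indicators, our variables are bounded by integrable $\cF_0$-measurable variables.

\begin{lemma}\label{calc}
\begin{enumerate}
\item[(a)] The map $V\mapsto[V]_y$ is monotone and convex, commutes with adding $\cF_y$-measurable variables, and is additive over independent hierarchies. Both $([V]_y)_{y\ge0}$ and $(e^{u[V]_y})_{y\ge u}$ are supermartingales. If $V$ is $\cF_u$-measurable and $y<u$, then $[V]_y\le u^{-1}\ln\e_ye^{uV}$.
\item[(b)] There is a probability measure $\p^V$, the \emph{tilt} by $V$, whose density on $\cF_u$ is $\exp(u[V]_u-\int_0^u[V]_ydy)$. Brackets computed under it satisfy $[V+W]_y=[V]_y+[W]^V_y$. For bounded $W$, the function $g(J)=[JW]_u$ satisfies
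\[
g'(J)=\e_u^{JW}W,\qquad g''(J)\ge\int_u^\beta\e_u^{JW}\Var_y^{JW}(W)\,dy.
\]
\item[(c)] $[T\ln\sum_ie^{\beta V_i}]_u\le u^{-1}\ln\sum_ie^{u[V_i]_u}$.
\item[(d)] $[|V|]_y\le[V]_y+[-V]_y+\e_y|V|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow by induction over the levels. The density is the product of the factors $\exp(y_l([V]_{y_l}-[V]_{y_{l-1}}))$. If $D_l$ are the increments of the martingale $\e_y^{JW}W$, then $g''=\sum_{y_l>u}y_l\e_u^{JW}D_l^2$, and the integral in (b) is the same sum with weights $y_l-u$.

For (c), note that $e^{u[V]_u}$ is an iterated $L^p$ norm of $e^{uV}$ with exponents $y_l/u\ge1$, and that $(\sum e^{\beta V_i})^{u/\beta}\le\sum e^{uV_i}$.

For (d), consider the inequality
\[
e^{v[|V|]_y}+e^{v[-|V|]_y}\le e^{v[V]_y}+e^{v[-V]_y}.
\]
It is an equality at the top level. Since $[-|V|]_y$ is the smallest of the four brackets, the inequality is preserved when an increasing concave function is applied to each term. So if it holds for one $v$, it holds for all smaller $v$, and $[|V|]_y+[-|V|]_y\le[V]_y+[-V]_y$. With $v=y_l$ it passes from level $y_l$ to level $y_{l-1}$ by taking expectations. Finally, $[-|V|]_y\ge-\e_y|V|$.
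\end{proof}

\subsection{Sites, Messages and the Variational Formula}

A \emph{site} is a hierarchy with a spin $\sigma\in\{-1,1\}$. A \emph{message} is a hierarchy with a pair of variables $(V^+,V^-)$, whose law is invariant under exchanging the two. The product $x*x'$ of two messages is their independent sum. For a site $\pi$ and $J>0$, let $J\pi$ be the message $V^\pm=\pm\varsigma J\sigma$, where $\varsigma$ is a fair sign revealed at level $0$. Let $\Lambda_\pi$ be the product of independent messages $J_k\pi$, where $(J_k)$ is a Poisson process of intensity $\nu$ revealed at level $0$. Mixtures are always formed at level $0$. The functionals below are then linear under mixtures, and we extend them to formal linear combinations. The \emph{mass} of a combination is the sum of its coefficients.

For a message $x$, two independent sites $\pi,\pi'$, and $0<u\le\beta$, set
\[
U_u=\frac1u\ln\bigl(e^{u[V^+]_u}+e^{u[V^-]_u}\bigr),\qquad \cS_u(x)=\e[U_u]_0,\qquad\cE_J(\pi,\pi')=\e[\varsigma J\sigma\sigma']_0,
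\]
and
\[
\cE=\int\cE_J\,\nu(dJ),\qquad\cP_\beta(\pi)=\cS_\beta(\Lambda_\pi)-\tfrac12\cE(\pi,\pi).
\]

\begin{theorem}[M\'ezard--Parisi formula]\label{MPF}
The limit $F_\nu(T)$ exists and equals $\inf_\pi\cP_\beta(\pi)$, where the infimum is over all sites with levels in $[0,\beta]$.
\end{theorem}

The upper bound is due to Franz and Leone \cite{FL} and Panchenko and Talagrand \cite{PT}. The lower bound is \cite[Theorem 2.1]{Pan}, which applies to bounded clauses; see also \cite{OAI}. To translate, the numbers $y_l/\beta\in(0,1)$ are the parameters of the Ruelle cascade, and the trial magnetization is the mean of $\sigma$ given all levels below $\beta$. Level $0$ is the root coordinate, which does not change the infimum \cite[Section 4.4]{Pan}. Cascade averages are given by the recursion that defines $[\cdot]_0$.

For a site and $0<y\le\beta$, define
\[
\ell_y^\pm=[\ln\1_{\{\sigma=\pm1\}}]_y,\qquad\chi_y=\min_\pm e^{y\ell_y^\pm},\qquad a(y)=\e\sqrt{\chi_y},\qquad\delta_y=\frac1y\ln\bigl(e^{y\ell_y^+}+e^{y\ell_y^-}\bigr).
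\]
We set $\chi_y=0$ for $y>\beta$. The variable $\chi_y$ measures how soft the spin is on the energy scale $1/y$. By Lemma \ref{calc}(a),
\begin{equation}\label{soft}
\p_y(\sigma=\pm1)\le e^{y\ell_y^\pm}\le1,\qquad0\le e^{y\delta_y}-1\le\chi_y,\qquad\e_y\chi_{y'}\le\chi_y\quad(y\le y').
\end{equation}
In particular $a$ is nonincreasing.

For $u<\beta$, the \emph{thermalized site} $\pi^u$ is obtained as follows. Discard the levels above $u$, tilt by $\delta_u$, and reveal at level $u$ a new spin $s$ with conditional probabilities $e^{u(\ell_u^s-\delta_u)}$. The gain from thermalizing is
\[
A_u(\pi)=\e[\delta_u]_0\in[0,u^{-1}\ln2].
\]

A message $x$ defines a site $\site(x)$: tilt by $U_\beta$, and reveal at level $\beta$ a spin with conditional probabilities proportional to $e^{\beta V^\pm}$. Write $\site^u(x)=\site(x)^u$ for $u<\beta$, and $\site^\beta(x)=\site(x)$. By Lemma \ref{calc}(b), the site $\site(x)$ has $\ell_u^\pm=[V^\pm]_u-[U_\beta]_u$ for $u<\beta$. Hence $\site^u(x)$ is obtained by tilting $x$ by $U_u$ and drawing the spin at level $u$ with weights $e^{u[V^\pm]_u}$. Consequently, for every site $\phi$,
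\begin{equation}\label{add}
A_u(x):=\cS_u(x)-\cS_\beta(x)=A_u(\site(x)),\qquad\cS_u(x*J\phi)-\cS_u(x)=\cE_J(\site^u(x),\phi).
\end{equation}

\subsection{Positive Definiteness}

\begin{lemma}\label{kernel}
Let $m\in(-1,1)$ be a variable on a hierarchy, and let $m'$ be the same variable on an independent copy. Then $-[T\ln(1-mm')]_y$ is a positive semidefinite kernel of the two histories up to level $y$.
\end{lemma}
\begin{proof}
Let $k_l=[T\ln(1-mm')]_{y_l}$. The kernel $1-e^{\beta k_r}=mm'$ is positive semidefinite. Suppose that $1-e^{vk_l}$ is positive semidefinite for some $v\ge y_l$, $v>0$. Its values lie in $(-1,1)$. The power series of $1-(1-z)^{y_l/v}$ and of $-\ln(1-z)$ have nonnegative coefficients, so $1-e^{y_lk_l}$ and $-k_l$ are positive semidefinite by Schur's theorem. Integrating over level $y_l$ shows that $1-e^{y_lk_{l-1}}$ is positive semidefinite, and the induction continues.
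\end{proof}

The lemma applies simultaneously to finitely many hierarchies, by choosing one of them at level $0$. For two messages, put $m=\tanh(\beta(V^+-V^-)/2)$ and define $m'$ likewise. Then
\begin{equation}\label{glue}
T\ln\sum_\pm e^{\beta(V^\pm+V'^\mp)}=U_\beta+U_\beta'-T\ln2+T\ln(1-mm').
\end{equation}

\begin{proposition}\label{pos}
Let $u<\beta$, let $b$ be a linear combination of messages, and let $\pi$ be a site.
\begin{enumerate}
\item[(a)] $A_u(b*b)\ge0$.
\item[(b)] If $b$ has mass zero, then $\cS_\beta(b*b)\le0$ and $\cS_u(b*b)\le0$, and
\[
\cS_\beta(\Lambda_\pi*b*b)\le2A_u(\Lambda_\pi*b)+A_u(\Lambda_\pi).
\]
\item[(c)] The form $(\cdot,\cdot)_J:=-\cE_J$ is positive semidefinite on combinations of sites with mass zero.
\end{enumerate}
\end{proposition}
\begin{proof}
Messages are symmetric, so $\cS_\beta(x*x')$ can be computed from \eqref{glue}. Apply Lemma \ref{calc}(b) and then Lemma \ref{kernel} to the tilted hierarchies. Terms that depend on only one message cancel when $b$ has mass zero. This gives $\cS_\beta(b*b)\le0$. For (c), flip each spin by a fair sign at level $0$, and use $-J\sigma\sigma'=T\ln\cosh\beta J+T\ln(1-\sigma\sigma'\tanh\beta J)$.

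Now let $\omega$ be the message $V^\pm=u^{-1}\ln2-L\1_{\{z\ne\pm1\}}$, where $z$ is a fair sign revealed at level $u$. As $L\to\infty$, both $\cS_\beta(x*\omega)$ and $\cS_\beta(x*\omega*\omega)$ tend to $\cS_u(x)$. Let $1$ be the message $V^\pm=0$, and let $\Lambda^{1/2}$ be defined like $\Lambda_\pi$ with intensity $\nu/2$. Apply the inequality already proved to the combinations
\[
b*(\omega-1),\qquad b*\omega,\qquad\Lambda^{1/2}*(b-\omega+1).
\]
The first always has mass zero, and the other two do when $b$ does. Letting $L\to\infty$ gives the remaining claims.
\end{proof}

We write $\|\cdot\|_J$ for the seminorm of $(\cdot,\cdot)_J$, and we drop the subscript after integrating against $\nu(dJ)$.

The next lemma collects elementary facts in the spirit of \cite{BCR}. Consider a space of marks with an involution $x\mapsto\bar x$. Call a bounded real function $f$ of finite configurations \emph{positive definite} if $f(\xi+\bar\xi')$ is a positive semidefinite kernel in $(\xi,\xi')$. For a finite invariant measure $\lambda$, let $\xi$ be a Poisson configuration of intensity $\lambda$, and put
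\[
f(\lambda)=\e f(\xi),\qquad\hat f(\lambda)=e^{|\lambda|}f(\lambda)=\sum_{n\ge0}\frac1{n!}\int f\,d\lambda^{\otimes n}.
\]

\begin{lemma}\label{PD}
Let $f$ be positive definite. Let $g$ be a bounded function of a mark with $g(\bar x)=-g(x)$, and put $G=\sum_{x\in\xi}g(x)$.
\begin{enumerate}
\item[(a)] $|\e f(\xi+\zeta)|\le f(\lambda)$ for every fixed configuration $\zeta$.
\item[(b)] $f(\lambda)$ is log-convex in $\lambda$.
\item[(c)] If $f\ge0$, then $\hat f(\lambda')\le\hat f(\lambda)\exp|(\lambda'-\lambda)_+|$.
\item[(d)] $\e fG^2\le f(\lambda)\int g^2d\lambda$.
\item[(e)] $fe^{-v|G|}$ is positive definite, and $\e fe^{-v|G|}\ge(u/v)\,\e fe^{-u|G|}$ for $0<u\le v$.
\end{enumerate}
\end{lemma}
\begin{proof}
In law, $\xi=\xi_1+\bar\xi_2$ with independent $\xi_i$ of intensity $\lambda/2$. Hence $k(\zeta)=\e f(\xi+\zeta)$ is positive definite. Iterating $k(\zeta)^2\le k(\emptyset)k(\zeta+\bar\zeta)$ and using boundedness gives (a). The Cauchy--Schwarz inequality gives $f((\lambda+\lambda')/2)^2\le f(\lambda)f(\lambda')$, which is (b). For (c), the function $\hat f$ is increasing, and $f(\lambda+(\lambda'-\lambda)_+)\le f(\lambda)$ by (a).

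By Mecke's formula,
\[
\e fG^2=\int g(x)^2k(x)\,d\lambda-\iint g(x)g(x')k(x+\bar x')\,d\lambda\,d\lambda,
\]
and (d) follows. Finally, $fe^{i\tau G}$ is positive definite in the Hermitian sense, so it has nonnegative mean. Since $e^{-v|G|}=\pi^{-1}\int v(v^2+\tau^2)^{-1}e^{i\tau G}d\tau$ and $v/(v^2+\tau^2)\ge(u/v)\,u/(u^2+\tau^2)$, we get (e).
\end{proof}

By Proposition \ref{pos}(a), the lemma applies to $A_u$, with messages as marks and the trivial involution. We also record an insertion bound that needs no positivity. If $0\le f\le1$, if $\lambda(I)=n$, and if $x$ is an independent mark with law $\lambda|_I/n$, then
\begin{equation}\label{insert}
\e f(\xi)\le2\,\e f(\xi+x)+e^{-n/8}.
\end{equation}
Indeed, $\e f(\xi+x)=\e f(\xi)\xi(I)/n$ and $\p(\xi(I)\le n/2)\le e^{-n/8}$.

\section{Establishing the Stability Inequality}\label{s5}

Let $\cT\phi=\site(\Lambda_\phi)$ be the cavity map. For two sites $\phi,\phi'$, put
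\[
\phi_z=(1-z)\phi+z\phi',\qquad\Delta=\phi'-\phi,\qquad b=\int(J\phi'-J\phi)\,\nu(dJ).
\]
The $k$-th derivative of $z\mapsto\cS_u(\Lambda_{\phi_z}*x)$ is $\cS_u(\Lambda_{\phi_z}*x*b^{*k})$. It is bounded by a constant depending only on $\nu$ and $k$, because a factor $J\phi$ changes $\cS_u$ by at most $J$. By \eqref{add}, the first derivative is $\cE(\site^u(\Lambda_{\phi_z}*x),\Delta)$. By Proposition \ref{pos}(b), the function $z\mapsto\cS_u(\Lambda_{\phi_z})$ is concave. Therefore
\begin{equation}\label{expand}
\cP_\beta(\phi_z)-\cP_\beta(\phi)=-z(\cT\phi-\phi,\Delta)+\frac{z^2}2\|\Delta\|^2+\mathcal R(z),
\end{equation}
where $\mathcal R(z)\le0$ and $\mathcal R(z)=\frac{z^2}2\cS_\beta(\Lambda_\phi*b*b)+O_\nu(z^3)$. Taking $\phi'=\cT\phi$ and $z=1$ gives
\begin{equation}\label{descent}
\cP_\beta(\cT\phi)\le\cP_\beta(\phi)-\tfrac12\|\cT\phi-\phi\|^2.
\end{equation}

Let $\zeta_u$ be the site consisting of a fair spin revealed at level $u$. Then $\cE_J(\zeta_\beta,\phi)=T\ln\cosh\beta J$ for all $\phi$. So the first derivative above equals $-(\site^u(\Lambda_{\phi_z}*x)-\zeta_\beta,\Delta)$, and the Cauchy--Schwarz inequality yields
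\begin{equation}\label{lip}
|\cS_u(\Lambda_{\phi'}*x)-\cS_u(\Lambda_\phi*x)|\le C_\nu\|\phi'-\phi\|.
\end{equation}

For the rest of the paper, take $\eta>0$ and a site $\pi_{-1}$ with $\cP_\beta(\pi_{-1})\le F_\nu(T)+\eta$, and set
\[
\pi_0=\cT\pi_{-1},\qquad\pi=\cT\pi_0,\qquad\Lambda=\Lambda_\pi,\qquad A_u=A_u(\pi),\qquad\Delta_u=\pi^u-\pi.
\]
We write $o(1)$ for quantities that vanish as $\eta\to0$ with $\beta$ and $\nu$ fixed. We take $\eta$ small last, so these can be absorbed in any positive bound that does not depend on $\eta$. By \eqref{descent}, the sites $\pi_0$ and $\pi$ are also within $\eta$ of the infimum, and the consecutive distances between $\pi_{-1},\pi_0,\pi,\cT\pi$ are at most $\sqrt{2\eta}$. By \eqref{lip} and \eqref{add}, uniformly in $u$, $J$ and $\phi$,
\begin{equation}\label{cavity}
A_u(\pi_0)=A_u+o(1),\qquad A_u(\Lambda)=A_u+o(1),\qquad\cE_J(\site^u(\Lambda),\phi)=\cE_J(\pi^u,\phi)+o(1),
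\end{equation}
where $\pi^\beta=\pi$. In particular,
\begin{equation}\label{response}
A_u(\Lambda*J\pi^u)-A_u(\Lambda*J\pi)=-\|\Delta_u\|_J^2+o(1).
\end{equation}

\begin{proposition}[Stability]\label{stab}
For $0<u<\beta$, we have $\|\Delta_u\|^2\le A_u+o(1)$.
\end{proposition}
\begin{proof}
Use \eqref{expand} with $\phi=\pi$, $\phi'=\pi^u$ and $z=\eta^{1/4}$. The left side is at least $-\eta$, and the linear term is $O_\nu(z\sqrt\eta)$. Hence $\cS_\beta(\Lambda*b*b)\ge-\|\Delta_u\|^2-o(1)$. By \eqref{response}, $A_u(\Lambda*b)=-\|\Delta_u\|^2+o(1)$. Proposition \ref{pos}(b) now gives $-\|\Delta_u\|^2\le-2\|\Delta_u\|^2+A_u+o(1)$.
\end{proof}

Informally, the total interaction of a soft spin with its soft neighbors is at most its own gain $A_u$. The next statement shows that thermalizing the neighbors costs only a constant factor.

\begin{corollary}\label{freeze}
Let $u<\beta$, and let $\Lambda'$ be obtained from $\Lambda$ by using $\pi^u$ instead of $\pi$ for all couplings in a given Borel set. Then $A_u(\Lambda')\ge A_u/e-o(1)$.
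\end{corollary}
\begin{proof}
Interpolate linearly between the two intensities. By Lemma \ref{PD}(b), $A_u(\cdot)$ is log-convex along the segment. Its initial value is $A_u+o(1)$. By \eqref{response} and Proposition \ref{stab}, its initial derivative is at least $-A_u-o(1)$. The tangent line inequality for the logarithm gives the claim.
\end{proof}

\begin{lemma}\label{heat}
For $u<\beta$, we have $F_\nu(1/u)\le F_\nu(T)+A_u+o(1)$.
\end{lemma}
\begin{proof}
The site $\pi^u$ is admissible in Theorem \ref{MPF} at inverse temperature $u$. By concavity and \eqref{cavity},
\[
\cS_u(\Lambda_{\pi^u})\le\cS_\beta(\Lambda)+A_u+\cE(\pi^u,\Delta_u)+o(1).
\]
Subtracting $\frac12\cE(\pi^u,\pi^u)$ gives $\cP_u(\pi^u)\le\cP_\beta(\pi)+A_u-\frac12\|\Delta_u\|^2+o(1)$.
\end{proof}

\section{Establishing the Upper Bound}\label{s6}

We assume from now on that $\beta$ is large depending on $\alpha$, and that $\eps$ is small and $M$ is large depending on $\beta$. We put $t=T/\theta_\alpha(T)\ge1$. A \emph{scale} is a number $\beta2^{-k}$ with $k\ge0$. For a site we write
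\[
\psi_y(J)=[J\sigma]_y,\qquad r_y(J)=\tfrac12\bigl(\psi_y(J)+\psi_y(-J)\bigr)\in[0,|J|].
\]
By Lemma \ref{heat}, the first part of Proposition \ref{key} follows from the bound $A_{\beta/2}\le CT^2/t$, which we prove in this section.

\subsection{A Bound at Every Scale and the Case $1<\alpha<2$}

For any site $\phi$ and $u<\beta$,
\begin{equation}\label{aA}
a(u)\le CuA_{u/2}(\phi),
\end{equation}
where $a$ is computed for $\phi$. Indeed, the two numbers $e^{u\ell_u^\pm}$ have sum at least $1$ and minimum $\chi_u$, so their square roots have sum at least $1+c\sqrt{\chi_u}$. By Lemma \ref{calc}(a), $e^{u\delta_{u/2}/2}\ge1+c\,\e_{u/2}\sqrt{\chi_u}$. Since $A_{u/2}(\phi)\ge\e\delta_{u/2}$, this proves \eqref{aA}.

\begin{proposition}\label{apriori}
For $0<\alpha<2$, we have $A_u\le Cu^{-1-\alpha}$ for all scales $u<\beta$. Consequently $a(y)\le Cy^{-\alpha}$ for all $y>0$, for both $\pi$ and $\pi_0$.
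\end{proposition}
\begin{proof}
The bound is trivial for $u\le1$. Let $u>1$. We test $\Delta_u$ against $\zeta_u-\zeta_\beta$. We have
\[
\|\zeta_u-\zeta_\beta\|_J^2=T\ln\cosh\beta J-u^{-1}\ln\cosh uJ\le1/u.
\]
Since $\cE_J(\pi^u,\zeta_u)=u^{-1}\ln\cosh uJ$, we also have
\[
(\Delta_u,\zeta_u-\zeta_\beta)_J=\e[G]_0,\qquad G=\frac1u\ln\frac{e^{u\psi_u(J)}+e^{u\psi_u(-J)}}{2\cosh uJ}.
\]
Here $G\ge0$, because $e^{u\psi_u(\pm J)}\ge\e_ue^{\pm uJ\sigma}$. Also $G\ge\delta_u-u^{-1}e^{-2uJ}$, because $\psi_u(\pm J)\ge J+\ell_u^\pm$. Together with $u\delta_u\le\chi_u$, these bounds give $\delta_u\le G+u^{-1}e^{-uJ}\sqrt{\chi_u}$. Moreover $A_u\le u^{-1}\e(e^{u\delta_u}-1)\le2\e\delta_u$. By the Cauchy--Schwarz inequality and \eqref{aA},
\[
A_u\le2u^{-1/2}\|\Delta_u\|_J+Ce^{-uJ}A_{u/2}.
\]
Average this with respect to $\nu$ over $J\in[K/u,2K/u]$, an interval of mass at least $c(u/K)^\alpha$. Proposition \ref{stab} gives
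\[
A_u\le C\bigl(K^\alpha u^{-1-\alpha}(A_u+o(1))\bigr)^{1/2}+Ce^{-K}A_{u/2},
\]
and hence $A_u\le CK^\alpha u^{-1-\alpha}+Ce^{-K}A_{u/2}$. For a large constant $K$, the first claim follows by induction over the scales. The second follows from \eqref{aA}, \eqref{cavity} and monotonicity.
\end{proof}

At $u=\beta/2$, this is the required bound for $1<\alpha<2$.

\subsection{Case $0<\alpha<1$}

For a message $x$, write $[V^\pm]_u=R\pm h$. Then $[U_\beta]_u\ge R+|h|\ge U_u-u^{-1}e^{-2u|h|}$. By Lemma \ref{calc}(a,b), $A_u(x)\le u^{-1}\e^{U_u}e^{-2u|h|}$. Inserting the density of the tilt gives
\begin{equation}\label{FK}
A_u(x)\le\frac2u\e\exp\Bigl(uR-u|h|-\int_0^u[U_u]_ydy\Bigr).
\end{equation}
If $x$ is a product of messages $J_k\pi^u$, then $R=0$ and $U_u\ge0$, and $h$ has the law of $\sum_k\varsigma_kJ_k$ with independent fair signs. In that case
\begin{equation}\label{frozen}
A_u(x)\le\frac2u\e e^{-u|\sum_k\varsigma_kJ_k|}.
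\end{equation}
For $x=\Lambda_{\pi^u}$, the characteristic function of the sum is at most $Ce^{-c|\tau|^\alpha}$ for $|\tau|\le1/(2\eps)$. By the Fourier representation of $e^{-u|\cdot|}$, the last expectation is at most $C/u+Cu\eps$. Corollary \ref{freeze} with $u=\beta/2$ now gives $A_{\beta/2}\le CT^2$, as required.

\subsection{Case $\alpha=1$}

\begin{lemma}\label{lock}
Let $x_1,x_2$ be messages, and suppose that $|V_2^+-V_2^-|\le J$. Then, for $u<\beta$,
\[
\bigl|\bigl(\site^u(x_1)-\site(x_1),\,\site^u(x_2)-\site(x_2)\bigr)_J-A_u(x_1*x_2)\bigr|\le\frac2ue^{-uJ}.
\]
\end{lemma}
\begin{proof}
For $u_1,u_2\in\{u,\beta\}$, put
\[
\cU(u_1,u_2)=\cE_J(\site^{u_1}(x_1),\site^{u_2}(x_2))+\cS_{u_1}(x_1)+\cS_{u_2}(x_2).
\]
By Lemma \ref{calc}(b), this is the mean bracket at level $0$ of the two-spin system with energy $V_1^{s_1}+V_2^{s_2}+Js_1s_2$, in which $s_i$ is summed at level $u_i$. Keeping only the terms $s_1=s_2$ shows that
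\[
\cU(u_1,u_2)\ge J+\cS_{\min(u_1,u_2)}(x_1*x_2).
\]
The energy of $(s_1,-s_1)$ is below that of $(s_1,s_1)$ by at least $J$. So the reverse inequality holds up to $u^{-1}e^{-uJ}$ when $u_1=u_2$. It then holds in the mixed cases too, as $\cU(u_1,u_2)\le\cU(u,u)$ by Lemma \ref{calc}(c). The inner product in the lemma equals $\cU(u,\beta)+\cU(\beta,u)-\cU(u,u)-\cU(\beta,\beta)$, and the claim follows.
\end{proof}

Let $u=\beta/2$. We may assume that $A_u\ge u^{-3}$. Fix $J\in[u^{-2/3},u^{-1/3}]$, and let $I=(J/4,J/2]$, which has mass $n=2/J$. Let $x$ be the message $J'\pi^u$, where $J'$ has law $\nu|_I/n$. By \eqref{insert}, \eqref{response} and Proposition \ref{stab},
\[
A_u(\Lambda*x)\ge\tfrac12A_u-e^{-n/8}-A_u/n-o(1)\ge\tfrac13A_u.
\]
By \eqref{frozen}, $A_u(x*x)\le C/(u^2J)$, since $\varsigma J'$ has density at most $C/J$. Put $\phi=\site^u(x)-\site(x)$. Lemma \ref{lock} and \eqref{cavity} give
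\[
(\Delta_u,\phi)_J\ge A_u/4,\qquad\|\phi\|_J^2\le C/(u^2J).
\]
Hence $\|\Delta_u\|_J^2\ge cu^2JA_u^2$. Integrating over $J$ against $J^{-2}dJ$ and using Proposition \ref{stab} once more, we get $A_u\ge cu^2A_u^2\ln u$. Thus $A_{\beta/2}\le CT^2/\ln\beta$, and the upper bound in Proposition \ref{key} is proved for all $\alpha$.

\section{Establishing the Lower Bound}\label{s7}

We choose a scale $u$ at which enough spins are soft, show that they are soft even when their neighbors do not respond, and then show that a fixed proportion of them stay soft up to level $\beta$.

The scale $u_0\in[1,2)$ satisfies $A_{u_0}\ge c_0$ for a constant $c_0>0$, by Lemma \ref{heat} and \eqref{base}. Let $u$ be the largest scale below $\beta$ such that
\begin{equation}\label{choice}
u^2A_u\ge c_0/t.
\end{equation}
Then $u\ge1$. By \eqref{aA}, \eqref{cavity} and maximality, both $\pi$ and $\pi_0$ satisfy
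\begin{equation}\label{small}
a(y)\le\frac C{ty}\qquad(y\ge4u).
\end{equation}
We use Proposition \ref{apriori} for the scales $u$ and $2u$, and \eqref{small} for the others. Since $\sum_{1\le w\le\beta}w^{\alpha-1}\le Ct$, we obtain
\begin{equation}\label{Sigma}
\sum_{w\ge u}w^\alpha a(w)\le C.
\end{equation}
Here and below, sums over $w$ and $v$ run over scales.

\subsection{Estimates for a Single Neighbor}

All quantities in this subsection refer to the site $\pi$. Put
\[
m_y=\e_y\sigma,\qquad d(y)=\e(1-m_y^2)\le4a(y),\qquad\rho(J)=\int_0^ur_y(J)dy.
\]
Let $\kappa_y=0$ if $\alpha<1$, and $\kappa_y=d(y)^{1/\alpha}$ if $\alpha\ge1$. Define
\begin{align*}
Y(J)&=\int_u^\beta\Bigl(2r_y(J)+\1_{\{|J|>\kappa_y\}}|J|(1-\sigma m_y)\Bigr)dy,\\
\gamma(y)&=d(y)\int_{\kappa_y<J\le1/y}J\,\nu(dJ)+\Bigl(2d(y)\int_{J\le\kappa_y}J^2\nu(dJ)\Bigr)^{1/2}.
\end{align*}

\begin{lemma}\label{hard}
For $0<w<\beta$ and $J>0$,
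\[
\e_w\min\Bigl(1,\int_w^\beta\bigl(2r_y(J)+J(1-\sigma m_y)\bigr)dy\Bigr)\le Ce^{2wJ}\chi_w.
\]
\end{lemma}
\begin{proof}
Choose an $\cF_w$-measurable sign $s$ with $e^{w\ell_w^{-s}}=\chi_w$. For $y\ge w$, put $Q_y=2J+\ell_y^{-s}$ and $Z_y=[2J\1_{\{\sigma\ne s\}}]_y$. Since $\psi_y(sJ)\le J$ and $\psi_y(-sJ)=Z_y-J$, Lemma \ref{calc}(a,c) gives
\begin{equation}\label{Z}
2r_y(J)\le Z_y,\qquad J(1-sm_y)\le Z_y,\qquad Z_y\le y^{-1}e^{yQ_y}.
\end{equation}
The process $e^{wQ_y}$ is a supermartingale starting from $e^{2wJ}\chi_w$. Outside an event of conditional probability at most $e^{1+2wJ}\chi_w$, we therefore have $Q_y\le-1/w$ for all $y\in[w,\beta]$. In that case $\sigma=s$, and the integrand is at most $2w^{-1}e^{wQ_y}e^{-(y-w)/w}$. Taking the conditional expectation and integrating proves the lemma.
\end{proof}

\begin{lemma}\label{weak}
We have $\displaystyle\sum_{w\ge u}w\int_{J\le1/w}\e r_w(J)\,\nu(dJ)\le C$.
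\end{lemma}
\begin{proof}
We claim that for a scale $w$ and $J\le1/w$,
\begin{equation}\label{weg}
\e r_w(J)\le CJ^2\sum_{w\le v\le1/J}va(v).
\end{equation}
Let $v$ be the largest scale not exceeding $1/J$. If $v=\beta$, then $r_v=0$. Otherwise $2vJ>1$, and \eqref{Z} gives $\e r_v(J)\le Ca(v)/v\le CJ^2va(v)$.

Now let $v$ be a smaller scale, and choose $s$ with $e^{v\ell_v^{-s}}=\chi_v$. By convexity of the bracket and \eqref{Z},
\[
|\psi_{2v}(\pm J)\mp Js|\le[2J\1_{\{\sigma\ne s\}}]_{2v}\le2vJ\,[v^{-1}\1_{\{\sigma\ne s\}}]_{2v}\le CJe^{2v\ell_{2v}^{-s}}.
\]
As $2vJ\le1$, it follows that
\[
\psi_v(\pm J)\le\frac1{2v}\ln\e_ve^{2v\psi_{2v}(\pm J)}\le\e_v\psi_{2v}(\pm J)+CvJ^2\,\e_ve^{v\ell_{2v}^{-s}}\le\e_v\psi_{2v}(\pm J)+CvJ^2\chi_v.
\]
Summing over the scales proves \eqref{weg}. The integral in the lemma is thus at most $C\sum_{v\ge w}v^{\alpha-1}a(v)$, and \eqref{Sigma} completes the proof.
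\end{proof}

\begin{lemma}\label{shell}
We have $\displaystyle\int_{J>1/u}\e\Bigl[e^{-\rho(J)}\min\bigl(1,e^{2uJ}\chi_u\bigr)\Bigr]\nu(dJ)\le C$.
\end{lemma}
\begin{proof}
Let $h=(\ell_u^+-\ell_u^-)/2$. Since $\max_\pm\ell_u^\pm\in[-u^{-1}\ln2,0]$, we have $\chi_u\le e^{-2u|h|}$ and $r_u(J)\ge J-|h|-u^{-1}\ln2$. Therefore
\[
e^{-ur_u(J)}\min(1,e^{2uJ}\chi_u)\le2e^{-u||h|-J|}.
\]
Let $\e^\pm$ be the expectations under the tilts by $\pm J\sigma$. The geometric mean of their densities on $\cF_u$ is $e^{ur_u(J)-\rho(J)}$. By the Cauchy--Schwarz inequality, the expectation in the lemma is at most
\begin{equation}\label{CS}
2\sum_\pm\bigl(\e^+e^{-u|h\pm J|}\bigr)^{1/2}\bigl(\e^-e^{-u|h\pm J|}\bigr)^{1/2}.
\end{equation}

For any site and $w\le u$, we have $e^{-2w|h|}\le2\min_\pm e^{w\ell_u^\pm}$, and so $\e e^{-w|h|}\le\sqrt2a(w)$. The two tilts define sites in which $h$ is replaced by $h\pm J$. Their mixture is the site of the product of $\Lambda_{\pi_0}$ with a constant field of random sign. By Lemma \ref{PD}(a), each of them has gain at most $2A_w$ at every level $w$. Hence \eqref{aA} and Proposition \ref{apriori} give
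\[
\e^\pm e^{-w|h\pm J|}\le Cw^{-\alpha}\qquad(0<w\le u).
\]
Consider the term with $h+J$ in \eqref{CS}. We bound the first expectation by $Cu^{-\alpha}$. For the second, use $e^{-u|h+J|}\le e^2e^{-|h-J|/J}$ and take $w=1/J$, which gives $CJ^\alpha$. The other term is symmetric. So \eqref{CS} is at most $C(J/u)^{\alpha/2}$, and its integral over $J>1/u$ against $\nu$ is bounded.
\end{proof}

\begin{lemma}\label{activity}
We have $\int_u^\beta\gamma(y)dy\le C$.
\end{lemma}
\begin{proof}
If $\alpha<1$, then $\gamma(y)\le Cy^{\alpha-1}a(y)$, and we use \eqref{Sigma}. If $\alpha>1$, then $\gamma(y)\le Ca(y)^{1/\alpha}$. The interval $[u,4u]$ contributes at most $C$ by Proposition \ref{apriori}. The rest contributes at most $C\int_0^\beta(ty)^{-1/\alpha}dy\le C$ by \eqref{small}.

Let $\alpha=1$, so that $t=\ln\beta$. Then
\[
\gamma(y)\le Cd(y)\Bigl(1+\ln_+\frac1{yd(y)}\Bigr)\le Cd(y)\ln t+\frac C{ty}.
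\]
The first of these bounds shows that $[u,4u]$ contributes at most $C$. It remains to prove that $\int_{4u}^\beta d(y)dy\le C/\ln t$, where $d=0$ above $\beta$. By \eqref{small}, the levels $y\le e^{\sqrt t}$ contribute at most $C/\sqrt t$. Let $K=\sqrt t/8$. The remaining levels are covered by $Ct/\ln t$ intervals $[w,Kw]$ with $\max(4u,e^{\sqrt t})\le w<\beta$. So it suffices to show that
\begin{equation}\label{block}
\int_w^{Kw}d(y)dy\le C/t.
\end{equation}

Recall that $\pi=\site(\Lambda_{\pi_0})$. Apply \eqref{insert} to its couplings, with the interval $(1/(2w),1/w]$ of mass $w$. The site with one more neighbor is the product of $\pi$ and $\pi_0$, with spins $\sigma$ and $\tau$, tilted by $J\sigma\tau$. We mark this tilt by a superscript $J$. Then
\[
d(y)\le2\,\mathrm{Av}_J\,\e^J\Var_y^J(\sigma)+e^{-w/8},
\]
where the average is over a signed coupling $|J|\le1/w$ with density at most $Cw$. The variance of a sign is twice the probability that two independent copies differ. Hence
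\[
\Var_y^J(\sigma)\le\Var_y^J(\sigma\tau)+\min\bigl(\Var_y^J(\sigma),\Var_y^J(\tau)\bigr).
\]
Let $\chi_y'$ be the softness of $\tau$. The tilt changes $\ell_y^\pm$ by at most $2|J|$, and its density on $\cF_y$ is at most $e^{2y|J|}$. For $y\le Kw$, the minimum therefore has $\e^J$-mean at most $4e^{4K}\e\sqrt{\chi_y}\,\e\sqrt{\chi_y'}\le Ce^{4K}y^{-2}$. Its contribution to \eqref{block} is at most $Ce^{4K}/w\le C/t$. The term $e^{-w/8}$ also contributes at most $C/t$.

For the main term, let $g(J)=[J\sigma\tau]_w$. By Lemma \ref{calc}(b),
\[
\mathrm{Av}_J\int_w^\beta\e^J\Var_y^J(\sigma\tau)dy\le e^2\,\mathrm{Av}_J\,\e g''(J)\le Cw\,\e\bigl(g'(1/w)-g'(-1/w)\bigr).
\]
By \eqref{soft}, both values of $g'(J)=\e_w^J\sigma\tau$ are within $C(\chi_w+\chi_w')$ of the same sign. The right side is thus at most $C/t$ by \eqref{small}, which proves \eqref{block}.
\end{proof}

\begin{proposition}\label{cost}
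We have $\displaystyle\int\e\bigl[e^{-\rho(J)}\min(1,Y(J))\bigr]\nu(dJ)\le C$.
\end{proposition}
\begin{proof}
For $J>1/u$, combine Lemma \ref{hard} at $w=u$ with Lemma \ref{shell}. For $J\le1/u$, split the integral defining $Y(J)$ at $w=\min(1/J,\beta)$. Lemma \ref{hard} gives
\[
\e\min(1,Y(J))\le\int_u^w\bigl(2\e r_y(J)+\1_{\{J>\kappa_y\}}Jd(y)\bigr)dy+Ca(1/J).
\]
Integrate against $\nu$. The three terms are bounded by Lemma \ref{weak} (since $\e r_y$ is nonincreasing in $y$), by Lemma \ref{activity}, and by \eqref{Sigma}, respectively.
\end{proof}

\subsection{From Soft Clusters to Soft Spins}

Realize $\Lambda$ as a Poisson configuration whose marks consist of a signed coupling $J_k$ and the history of an independent copy of $\pi$. The involution is $J\mapsto-J$. Put
\[
H=\sum_kJ_k\sigma_k,\qquad V=T\ln2\cosh\beta H,\qquad R_y=\sum_kr_y(J_k),\qquad W_v=\int_0^v[V]_ydy,
\]
where $r_y(J_k)$ is evaluated on the $k$-th copy. Define
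\[
B(v)=\e e^{-W_v-v|H|},\qquad f_0=\exp\Bigl(-\int_0^u([V]_y-R_y)dy\Bigr).
\]
Then $e^{-W_u}=f_0\prod_ke^{-\rho(J_k)}$. Since $[V]_y\ge\max_\pm[\pm H]_y\ge R_y$, we have $0<f_0\le1$. By \eqref{glue} and Lemma \ref{calc}(b),
\[
f_0(\xi+\bar\xi')=2^{Tu}f_0(\xi)f_0(\xi')\exp\Bigl(-\int_0^uk_y\,dy\Bigr),
\]
where $-k_y$ is the positive semidefinite kernel of Lemma \ref{kernel} for the tilted hierarchies. Hence $f_0$ is positive definite.

\begin{proposition}\label{stepA}
We have $B(u)\ge cuA_u$.
\end{proposition}
\begin{proof}
Call a neighbor \emph{strong} if $|J_k|>1/u$, and \emph{weak} otherwise. Let $\Lambda'$ be obtained by thermalizing the strong neighbors at level $u$, with new spins $s_k$. By Corollary \ref{freeze} and \eqref{choice}, $A_u(\Lambda')\ge A_u/3$. For this message, the quantities in \eqref{FK} are
\[
R'=\sum_{\rm weak}r_u(J_k),\qquad h'=\sum_{\rm strong}J_ks_k+\sum_{\rm weak}\frac{\psi_u(J_k)-\psi_u(-J_k)}2.
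\]
Let $U'$ be its variable $U_u$.

With respect to the law of $\pi$ and counting measure in $s$, the law of $\pi^u$ has density $\exp(u\ell_u^s-\int_0^u[\delta_u]_ydy)$. By Lemma \ref{calc}(b), for $y<u$,
\[
[U']_y+\sum_{\rm strong}[\delta_u]_y=[Z]_y,\qquad e^{uZ}:=\sum_\pm\prod_{\rm strong}\Bigl(\sum_se^{u(\ell_u^s\pm J_ks)}\Bigr)\prod_{\rm weak}e^{u\psi_u(\pm J_k)}.
\]
Here the first bracket is computed in $\Lambda'$ and the others in $\Lambda$. Lemma \ref{calc}(c) gives $Z\ge[V]_u$. So \eqref{FK} implies
\[
A_u(\Lambda')\le\frac2u\,\e\sum_{(s_k)}\Bigl(\prod_{\rm strong}e^{u\ell_u^{s_k}}\Bigr)e^{uR'-u|h'|-W_u}.
\]
Let $H'=\sum_{\rm strong}J_ks_k+\sum_{\rm weak}J_k\sigma_k$. Since $\e_ue^{\pm u(H'-h')}\le e^{uR'}$, we have $u\e_u|H'-h'|\le\ln2+uR'$. Jensen's inequality then gives $e^{-u|h'|}\le2e^{uR'}\e_ue^{-u|H'|}$.

Now use marks consisting of a coupling, a history up to level $u$, and a sign $s$. The function $f=f_0\exp(-u|\sum_kJ_ks_k|)$ is positive definite by Lemma \ref{PD}(e). Define two intensities by their densities with respect to the law of the coupling and the history, times counting measure in $s$:
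\[
\lambda:\ e^{-\rho(J)}\p_u(\sigma=s),\qquad
\lambda':\ \begin{cases}e^{-\rho(J)}e^{u\ell_u^s}&\text{(strong)},\\ e^{-\rho(J)}e^{2ur_u(J)}\p_u(\sigma=s)&\text{(weak)}.\end{cases}
\]
Then $B(u)=e^{-|\nu|}\hat f(\lambda)$, and we have shown that $A_u(\Lambda')\le4u^{-1}e^{-|\nu|}\hat f(\lambda')$. By \eqref{soft}, Proposition \ref{apriori} and Lemma \ref{weak},
\[
|(\lambda'-\lambda)_+|\le u^\alpha\e\chi_u+Cu\int_{J\le1/u}\e r_u(J)\,\nu(dJ)\le C.
\]
Lemma \ref{PD}(c) completes the proof.
\end{proof}

\begin{proposition}\label{stepB}
We have $B(\beta)\ge c(u/\beta)B(u)$.
\end{proposition}
\begin{proof}
By Lemma \ref{calc}(d), $[V]_y\le T\ln2+2R_y+\e_y|H|$. Given the configuration, let $\sigma_k^{(y)}$ be independent signs with means $m_{k,y}$. Write $\e'$ for the expectation over these signs, and put
\[
\Xi_y=\sum_{|J_k|\le\kappa_y}J_k(\sigma_k^{(y)}-\sigma_k).
\]
By the triangle inequality,
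\[
\e_y|H|\le|H|+\sum_{|J_k|>\kappa_y}|J_k|(1-\sigma_km_{k,y})+\e'|\Xi_y|.
\]
With the positive definite function $f=f_0e^{-2\beta|H|}$, it follows that
\[
B(\beta)\ge\frac12\e\Bigl[f\prod_ke^{-\rho(J_k)-Y(J_k)}\exp\Bigl(-\int_u^\beta\e'|\Xi_y|dy\Bigr)\Bigr].
\]
Let $\lambda_1$ and $\lambda_2$ be the intensity of the marks multiplied by $e^{-\rho}$ and by $e^{-\rho-Y}$. Both are invariant. Consider the probability measure proportional to $f$ times the Poisson law of intensity $\lambda_2$. For fixed $y$, add $\sigma_k^{(y)}$ to the marks and apply Lemma \ref{PD}(d). This shows that the mean of $\e'|\Xi_y|$ under that measure is at most
\[
\Bigl(2d(y)\int_{J\le\kappa_y}J^2\nu(dJ)\Bigr)^{1/2}\le\gamma(y).
\]
Jensen's inequality and Lemma \ref{activity} give $B(\beta)\ge ce^{-|\nu|}\hat f(\lambda_2)$. By Proposition \ref{cost} and Lemma \ref{PD}(c), $\hat f(\lambda_2)\ge c\hat f(\lambda_1)$. Finally, Lemma \ref{PD}(e) gives
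\[
e^{-|\nu|}\hat f(\lambda_1)=\e e^{-W_u-2\beta|H|}\ge\frac u{2\beta}B(u).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Only the lower bound remains. The site $\pi$ is also admissible at inverse temperature $2\beta$, and $\cE(\pi,\pi)$ does not depend on the temperature. With $z=e^{-2\beta|H|}$,
\[
\frac T2\ln2\cosh2\beta H=V-\frac T2\ln\Bigl(1+\frac{2z}{1+z^2}\Bigr)\le V-\frac T4z.
\]
By Lemma \ref{calc}(a,b),
\[
\cP_{2\beta}(\pi)-\cP_\beta(\pi)\le\e[-Tz/4]_0^V\le T\,\e\ln\e_0^Ve^{-z/4}\le-\frac T5\e^Vz.
\]
The density of $\p^V$ is $e^{\beta V-W_\beta}\ge e^{\beta|H|-W_\beta}$. Hence Propositions \ref{stepB} and \ref{stepA} and the choice \eqref{choice} yield
\[
\e^Vz\ge B(\beta)\ge\frac{cu^2A_u}\beta\ge\frac{cT}t=c\,\theta_\alpha(T).
\]
By Theorem \ref{MPF}, $F_\nu(T/2)\le\cP_{2\beta}(\pi)\le F_\nu(T)+\eta-cT\theta_\alpha(T)$. Letting $\eta\to0$ proves Proposition \ref{key}, and with it Theorem \ref{main}.\qed

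\end{document}
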